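# Min-Sum Clustering Is Hard to Approximate Below Two under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-minsum problem, one splits a finite metric space into $k$ clusters and pays the distance between every two points that share a cluster. Cohen-Addad, Karthik and Lee (SODA '21) proved an inapproximability factor of $1.415$, using metrics in which all distances are $1$ or $2$. Assuming the Exponential Time Hypothesis (ETH), we determine how far this factor can be raised on such metrics. Write $\mathsf{OPT}_k$ for the optimal cost.

- Under ETH, $k$-minsum has no polynomial-time $(2-\varepsilon)$-approximation, even with distances in $\{1,2\}$. This is optimal for these metrics, where every balanced partition is a $2$-approximation.
- Under ETH, for every fixed integer $\beta\ge1$, no polynomial-time algorithm finds $\beta k$ clusters of cost $\frac{2-\varepsilon}{\beta}\mathsf{OPT}_k$.
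- The latter bound is tight in general metrics as $\beta$ grows. For large $\beta$, a randomized polynomial-time algorithm finds $\beta k$ clusters of expected cost $\frac{2+O(1/\beta)}{\beta}\mathsf{OPT}_k$. In quasi-polynomial time, the constant $2$ drops to $1+\varepsilon$.

The main step strengthens the ETH-hardness of Densest Subgraph. Known reductions produce one large clique in the completeness case. Ours partitions the whole graph into such cliques.

## 1 Introduction

The $k$-minsum objective of Sahni and Gonzalez [SG76] measures a clustering by its internal pairwise distances. No centers are involved, so an algorithm has no short list of objects from which to assemble a solution. The problem has an approximation scheme for constant $k$ [FKKR03], and a fixed-parameter scheme was given recently [KLRSZ26]. For unbounded $k$, there is an $O(\log n)$-approximation [BFSS19], as well as a constant-factor approximation that uses $O(k)$ clusters [BCR01].

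On the negative side, Guruswami and Indyk [GI03] proved APX-hardness. Cohen-Addad, Karthik and Lee [CKL21] obtained the explicit factor $1.415$, which is NP-hard under randomized reductions. We know of no larger factor in the literature; see also the account in [KLRSZ24].

The instances of [CKL21] come from graphs. Adjacent vertices are at distance $1$, all other pairs are at distance $2$, and in the completeness case the graph splits into $k$ cliques of essentially equal size. On any metric with these two distances, an algorithm can ignore the input, return a balanced partition, and lose a factor of at most $2$.

> *Can a polynomial-time algorithm for $k$-minsum improve on this factor of $2$?*

**Technical Barriers.** The reduction of [CKL21] starts from Max $k$-Coverage, so the intended clusters are listed in the input. They remain cliques in the soundness case, and the only difficulty is that they overlap. For a gap of $2$, almost every cluster in the soundness case must have almost no edges.

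This suggests starting from Densest Subgraph. Under ETH, it is hard to distinguish graphs with an $r$-clique from graphs in which all $r$-vertex subgraphs are sparse [Man17]; a smaller gap was proved earlier in [BKRW17]. However, the clique in these reductions contains a vanishing fraction of the vertices. A clustering must pay for all the other vertices too, so one clique has no noticeable effect on the optimum.

### 1.1 Our Results

Assuming ETH, we answer the question negatively. The table compares polynomial-time guarantees, each written as a multiple of $\mathsf{OPT}_k$.

| Metrics | Clusters | Hardness in [CKL21] | Hardness here (ETH) | Algorithms |
|---|---|---|---|---|
| Distances $1,2$ | $k$ | $1.415$ | $2-\varepsilon$ | $2$ (Fact 4.1) |
| General | $k$ | $1.415$ | $2-\varepsilon$ | $O(\log n)$ [BFSS19] |
| General | $\beta k$, $\beta$ large | not considered | $(2-\varepsilon)/\beta$ | $(2+O(1/\beta))/\beta$ (Theorem 1.3) |

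#### 1.1.1 Inapproximability of $k$-minsum

**Theorem 1.1.** *Assume ETH, and fix $\varepsilon\in(0,1)$ and an integer $\beta\ge1$. Consider inputs consisting of integers $k,L$ and $n$ points of $\{-1,0,1\}^D$ under the $\ell_\infty$-metric, where $D\le\log n\cdot(\log\log n)^{O(1)}$. No polynomial-time algorithm distinguishes these cases:*

- ***Completeness:*** $\mathsf{OPT}_k\le L$.
- ***Soundness:*** $\mathsf{OPT}_{\beta k}\ge\frac{2-\varepsilon}{\beta}L$.

*If $D$ may be as large as $(\log n)^{6/5}$, the same holds for algorithms running in time $n^{O((\log n)^\tau)}$, for every fixed $\tau\in(0,1/5)$.*

Taking $\beta=1$ rules out every constant approximation ratio below $2$. By a recent preprint [OAI26], metric $k$-median with candidate centers has a polynomial-time $(1+2/e+\varepsilon)$-approximation. Together with that result, Theorem 1.1 shows that under ETH, $k$-minsum is strictly harder to approximate than $k$-median.

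Compared with [CKL21], we assume ETH rather than proving NP-hardness, and our dimension is larger by a factor $(\log\log n)^{O(1)}$. The reduction is deterministic, so the randomized form of ETH also excludes randomized algorithms.

Behind Theorem 1.1 is the following statement about graphs.

**Theorem 1.2.** *Assume ETH. There is a constant $c$ such that no polynomial-time algorithm, given an $n$-vertex graph and an integer $r$, distinguishes these cases, where $\delta=n^{-1/(\log\log n)^c}$:*

- ***Completeness:*** *The vertices can be partitioned into cliques of size $r$.*
- ***Soundness:*** *Every set $U$ of at least $\delta r$ vertices spans at most $\delta|U|^2/2$ edges.*

The closest earlier result is Manurangsi's [Man17], which has a comparable density bound and a single clique in the completeness case. Following the birthday repetition method [AIM14, BKRW17], his vertices are assignments to $\ell$ variables of a formula. Only those that agree with a satisfying assignment belong to the clique.

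We write each variable as the sum of two bits, called its *shares*, and allow a vertex to see at most one share of each variable. A vertex then carries no information about the assignment, although two vertices together can expose a falsified clause. Drawing the shares from a linear code of dimension $\ell$ places each vertex in exactly one of the intended cliques. The idea of randomizing a proof to turn one solution into a cover by solutions comes from the work of Feige and Kilian on chromatic number [FK98].

The point that needs proof is that the shares do not create large dense subgraphs. We bound the size of every biclique in Lemma 3.3. The passage from bicliques to density, in Lemma 3.4, is the counting argument of [Man17].

#### 1.1.2 Matching Algorithms in General Metrics

Splitting each cluster into $\beta$ random parts divides the expected cost by $\beta$. Hence $\mathsf{OPT}_k/\beta$ is the natural benchmark for a solution with $\beta k$ clusters. For large $\beta$, the factor in Theorem 1.1 is asymptotically the right one in general metrics.

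**Theorem 1.3.** *There is a constant $\beta_0$ with the following property. Given an $n$-point metric and integers $k\ge1$ and $\beta\ge\beta_0$, a randomized algorithm finds a partition into at most $\beta k$ clusters whose expected cost is at most*

1. $\frac{2+O(1/\beta)}{\beta}\mathsf{OPT}_k$, *in polynomial time;*
2. $\frac{1+\varepsilon+O(1/\beta)}{\beta}\mathsf{OPT}_k$, *in time $n^{O(\varepsilon^{-2}\log n)}$, for any $\varepsilon\in(0,1)$.*

By the second part, the gap problem of Theorem 1.1 can be solved in randomized quasi-polynomial time once $\beta$ is large in terms of $\varepsilon$. So Theorem 1.1 cannot be upgraded to NP-hardness for all $\beta$, unless NP has randomized quasi-polynomial algorithms. We do not determine the best ratio for general metrics with exactly $k$ clusters.

### 1.2 Organization of the Paper

Section 2 fixes notation and states the PCP theorem that we use. Section 3 gives the reduction and proves Theorem 1.2. Section 4 derives Theorem 1.1, and Section 4.1 contains the algorithms.

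## 2 Preliminaries

**Notations.** Logarithms are in base $2$. Distinct points of $\{-1,0,1\}^D$ are at $\ell_\infty$-distance $1$ or $2$. Running times omit polynomial factors in the bit length of the distances.

**Clustering Objective.** For a subset $C$ of a finite metric space $(X,d)$, let
$$\mathrm{cost}(C)=\sum_{u,v\in C}d(u,v),$$
where the sum is over ordered pairs. The cost of a partition is the sum of the costs of its parts. We write $\mathsf{OPT}_k$ for the least cost of a partition into at most $k$ parts.

**Satisfiability.** ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [IPZ01]. Each of our clauses has one to three literals, on distinct variables. Thus exactly one assignment to its variables falsifies it.

**Theorem 2.1** (Dinur [Din07], with the degree reduction of [PY91])**.** *There are constants $\eta\in(0,1)$ and $\Delta,c_1\ge1$ such that the following holds for large $m$. A 3-CNF formula $\psi$ with $m$ clauses can be transformed in polynomial time into a 3-CNF formula $\varphi$ on $N$ variables, where $m\le N\le m(\log m)^{c_1}$ and each variable occurs in at most $\Delta$ clauses, so that:*

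- ***Completeness:*** *If $\psi$ is satisfiable, then so is $\varphi$.*
- ***Soundness:*** *Otherwise, every assignment falsifies at least $\eta N$ pairwise variable-disjoint clauses of $\varphi$.*

The usual formulation says that a constant fraction of the clauses is falsified. Since occurrences are bounded, a greedy choice makes a constant fraction of these disjoint. The condition $N\ge m$ is met by taking disjoint copies.

## 3 Hardness of Partitioning into Cliques

We construct the graph together with its embedding into $\ell_\infty$.

**Theorem 3.1.** *There is a constant $\kappa>0$ such that the following holds for large $N$. Let $\varphi$ be as in Theorem 2.1, and let $\ell$ be an integer with $N^{5/6}\le\ell\le N/2$. Put*
$$\rho=\ell/N,\qquad k=2^\ell,\qquad\delta=2^{-\kappa\rho^6N}.$$
*One can construct, in deterministic time $\mathrm{poly}(n)$, an integer $r$ and a set $X\subseteq\{-1,0,1\}^D$ of $n=kr\le(4e/\rho)^\ell$ points, with $D=O(N)$, so that:*

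- ***Completeness:*** *If $\varphi$ is satisfiable, then $X$ can be partitioned into $k$ sets of size $r$ and diameter $1$.*
- ***Soundness:*** *Otherwise, every $U\subseteq X$ with $|U|\ge\delta r$ has at most $\delta|U|^2$ ordered pairs at distance at most $1$.*

We first choose the linear code.

**Lemma 3.2.** *In time polynomial in $\binom N\ell2^\ell$, one can find $g_1,\dots,g_N\in\mathbb F_2^\ell$ such that the family*
$$\mathcal B=\{S\subseteq[N]:|S|=\ell\text{ and }(g_i)_{i\in S}\text{ is a basis of }\mathbb F_2^\ell\}$$
*has at least $\frac14\binom N\ell$ members.*

*Proof.* For independent uniform vectors, each $\ell$-set belongs to $\mathcal B$ with probability $\prod_{j=1}^\ell(1-2^{-j})>1/4$. Suppose that some of the vectors have been fixed, $h$ of them with indices in $S$. The conditional probability that $S\in\mathcal B$ is zero if these $h$ vectors are dependent, and is $\prod_{j=h}^{\ell-1}(1-2^{j-\ell})$ otherwise. So the conditional expectation of $|\mathcal B|$ can be computed. Fix the vectors one at a time, trying all $2^\ell$ values and keeping one that maximizes this expectation. ∎

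**Construction.** A *token* is a triple $(i,\sigma,a)\in[N]\times\mathbb F_2\times\mathbb F_2$. It asserts that share $\sigma$ of variable $i$ has value $a$. A *view* is a set of tokens with at most one token for each variable. Let $V$ be the set of all views whose variables form a member of $\mathcal B$. Then
$$n:=|V|=|\mathcal B|\,4^\ell=kr,\qquad\text{where }r:=|\mathcal B|\,2^\ell\ge\frac14\binom N\ell2^\ell.\tag{1}$$
In particular, $n\le\binom N\ell4^\ell\le(4e/\rho)^\ell$.

A *test* is an ordered pair $(P,Q)$ of views of one of two kinds.

- *Consistency tests.* For each token $(i,\sigma,a)$, take $P=\{(i,\sigma,a)\}$ and $Q=\{(i,\sigma,a+1)\}$.
- *Clause tests.* Consider a clause with variable set $I$ and falsifying assignment $b\in\mathbb F_2^I$. For all $\sigma,a\in\mathbb F_2^I$, take
$$P=\{(i,\sigma_i,a_i):i\in I\},\qquad Q=\{(i,\sigma_i+1,a_i+b_i):i\in I\}.$$

If $(P,Q)$ is a test, then so is $(Q,P)$. The number $D$ of tests satisfies $4N\le D\le(4+64\Delta)N$. Say that $u,v\in V$ *conflict* if $P\subseteq u$ and $Q\subseteq v$ for some test $(P,Q)$.

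Map each $u\in V$ to a vector with one coordinate per test. Coordinate $(P,Q)$ equals $1$ if $P\subseteq u$, equals $-1$ if $Q\subseteq u$, and equals $0$ otherwise. This is well defined, because $P\cup Q$ contains two tokens for the same variable. The consistency coordinates determine $u$, so the map is injective. Let $X$ be its image, and identify $X$ with $V$. Two points are at distance $2$ exactly when they conflict. By Lemma 3.2 and (1), the construction takes time $\mathrm{poly}(n)$.

**Completeness.** Let $x\in\mathbb F_2^N$ satisfy $\varphi$. For $\mu\in\mathbb F_2^\ell$, let $V_\mu$ consist of the views in $V$ all of whose tokens $(i,\sigma,a)$ obey
$$a=\langle g_i,\mu\rangle+\sigma x_i.\tag{2}$$
For a fixed view in $V$, the equations (2) form an invertible linear system in $\mu$. Hence the $k$ sets $V_\mu$ partition $V$. For a fixed $\mu$, a member of $V_\mu$ is specified by a set in $\mathcal B$ and one choice of $\sigma$ for each of its variables. Hence $|V_\mu|=r$.

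Let $u,v\in V_\mu$. They cannot conflict on a consistency test, since (2) determines $a$ from $i$ and $\sigma$. Suppose they conflict on a clause test. Adding the two equations (2) for each $i\in I$ gives $b_i=x_i$. Then $x$ falsifies the clause, which is a contradiction. Thus $V_\mu$ has diameter $1$.

**Soundness.** Now assume that $\varphi$ is in the soundness case of Theorem 2.1, and set
$$w=\eta\rho^3N/48.$$
We have $\eta\sqrt N/48\le w\le D$. In particular, $4(N+1)\le2^w$ for large $N$.

**Lemma 3.3.** *Let $A,B\subseteq V$, and suppose that no member of $A$ conflicts with a member of $B$. Then $|A|\,|B|\le r^22^{-4w}$.*

*Proof.* Let $A_i$ be the set of tokens for variable $i$ that occur in some member of $A$, and define $B_i$ likewise. If one of these sets contains both values of a share, the consistency tests prevent the other from containing either value. Each share therefore contributes at most $2$ to $|A_i|+|B_i|$, and
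$$|A_i|+|B_i|\le4.$$
Call $i$ *tight* if $|A_i|=|B_i|=2$. If $i$ is not tight, then $|A_i|\,|B_i|\le3$.

*Decoding an assignment.* For tight $i$, there are tokens $p_i\in A_i$ and $q_i\in B_i$ that concern different shares. Otherwise, all tokens in $A_i\cup B_i$ would concern one share, and both sets would contain both of its values. Define $x_i$ to be the sum of the values in $p_i$ and $q_i$. Set $x_i=0$ for all other variables.

Choose at least $\eta N$ variable-disjoint clauses falsified by $x$. Partition $[N]$ into *groups*: the variable sets of these clauses, and singletons for the remaining variables.

*Counting by groups.* Put
$$z=\frac{\rho}{2(1-\rho)},\qquad\theta=\frac z{1+2z}=\frac\rho2.$$
For a group $I$, let $A|_I$ be the set of restrictions of members of $A$ to the variables in $I$, and let
$$Z_A(I)=\sum_{u\in A|_I}z^{|u|}\le\prod_{i\in I}(1+|A_i|z).$$
Define $Z_B(I)$ in the same way. Every member of $V$ has $\ell$ tokens and is determined by its restrictions to the groups. Therefore
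$$|A|\,|B|\,z^{2\ell}\le\prod_IZ_A(I)Z_B(I).\tag{3}$$

For each variable $i$,
$$(1+|A_i|z)(1+|B_i|z)\le1+4z+|A_i||B_i|z^2\le
\begin{cases}(1+2z)^2&\text{if $i$ is tight},\\(1+2z)^2(1-\theta^2)&\text{otherwise}.\end{cases}\tag{4}$$
So $Z_A(I)Z_B(I)\le(1+2z)^{2|I|}$ for every group. We claim that the group of a chosen clause satisfies the stronger bound
$$Z_A(I)Z_B(I)\le(1+2z)^{2|I|}(1-\theta^3).\tag{5}$$

If $I$ contains a variable that is not tight, this follows from (4). Otherwise, let $P=\{p_i:i\in I\}$ and $Q=\{q_i:i\in I\}$. Since $x$ falsifies the clause, $(P,Q)$ is a test. Hence $P\notin A|_I$ or $Q\notin B|_I$. In the first case,
$$Z_A(I)\le(1+2z)^{|I|}-z^{|I|}\le(1+2z)^{|I|}(1-\theta^3),\qquad Z_B(I)\le(1+2z)^{|I|}.$$
The second case is symmetric. This proves (5).

*Comparing with $r$.* From (3) and (5),
$$\sqrt{|A|\,|B|}\le z^{-\ell}(1+2z)^N(1-\rho^3/8)^{\eta N/2}\le z^{-\ell}(1+2z)^N2^{-3w}.$$
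The most likely value of a $\mathrm{Bin}(N,\rho)$ variable is $\ell$, so $\binom N\ell\rho^\ell(1-\rho)^{N-\ell}\ge1/(N+1)$. Together with (1), this gives
$$z^{-\ell}(1+2z)^N=\frac{2^\ell}{\rho^\ell(1-\rho)^{N-\ell}}\le(N+1)\binom N\ell2^\ell\le4(N+1)r\le2^wr.$$
Thus $\sqrt{|A|\,|B|}\le r2^{-2w}$. ∎

**Lemma 3.4.** *Let $U\subseteq V$ with $|U|\ge2^{-w}r$. The fraction $\gamma$ of pairs in $U\times U$ that do not conflict is at most $2^{-w^2/(2D)}$.*

*Proof.* Let $t=\lceil D/w\rceil$, so that $D\le wt\le2D$. Let $M$ count the tuples $(u_1,\dots,u_t,v_1,\dots,v_t)\in U^{2t}$ in which no $u_i$ conflicts with any $v_j$. Write $J(u,v)$ for the indicator that $u$ and $v$ do not conflict. Taking expectations over uniform elements of $U$ and applying Jensen's inequality twice,
$$\frac M{|U|^{2t}}=\mathbb E_{u_1,\dots,u_t}\Big[\Big(\mathbb E_v\prod_{i=1}^tJ(u_i,v)\Big)^t\Big]\ge\Big(\mathbb E_v\big[(\mathbb E_uJ(u,v))^t\big]\Big)^t\ge\gamma^{t^2}.$$

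For an upper bound on $M$, associate with each set $T$ of tests the families
$$A_T=\{u\in V:P\not\subseteq u\text{ for every test }(P,Q)\notin T\},$$
$$B_T=\{v\in V:Q\not\subseteq v\text{ for every test }(P,Q)\in T\}.$$
No member of $A_T$ conflicts with a member of $B_T$.

Given a tuple counted by $M$, let $T$ consist of the tests $(P,Q)$ for which $P$ is contained in some $u_i$. Then every $u_i$ lies in $A_T$, and every $v_j$ lies in $B_T$. Lemma 3.3 now gives
$$M\le\sum_T(|A_T|\,|B_T|)^t\le2^D(r^22^{-4w})^t\le2^{D-2wt}|U|^{2t}\le2^{-wt}|U|^{2t}.$$
Hence $\gamma\le2^{-w/t}\le2^{-w^2/(2D)}$. ∎

Finally, take $\kappa=\eta^2/\big(2\cdot48^2(4+64\Delta)\big)$. Then $\delta\ge2^{-w^2/(2D)}\ge2^{-w}$, so Lemma 3.4 yields the required soundness. This completes the proof of Theorem 3.1. ∎

*Proof of Theorem 1.2.* Starting from a formula with $m$ clauses, apply Theorems 2.1 and 3.1 with
$$\ell=\big\lceil N/(\log N)^{c_1+1}\big\rceil.\tag{6}$$
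Join two points by an edge when their distance is $1$. Since $N/(\log N)^{c_1}\le m$,
$$\ell\le\log n\le\ell\log(4e/\rho)=O\Big(\frac{m\log\log N}{\log N}\Big)=o(m).$$
Thus the construction, followed by any polynomial-time algorithm, runs in time $2^{o(m)}$.

These inequalities also give $\log\log n=\Theta(\log N)$, and hence $1/\rho=(\log\log n)^{O(1)}$. Consequently $\kappa\rho^6N\ge\log n/(\log\log n)^c$ for a suitable constant $c$. The two cases of Theorem 3.1 therefore imply the two cases of Theorem 1.2, and distinguishing them in polynomial time contradicts ETH. ∎

## 4 Inapproximability of $k$-minsum in the $\ell_\infty$-metric

*Proof of Theorem 1.1.* Use the point set $X$ and the integer $k$ of Theorem 3.1, and set $L=nr$.

**Completeness.** The promised partition has cost $kr(r-1)\le L$.

**Soundness.** Consider a partition into at most $\beta k$ clusters, of sizes $n_1,n_2,\dots$. By Cauchy–Schwarz,
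$$\sum_jn_j^2\ge\frac{n^2}{\beta k}=\frac L\beta.$$
The clusters with $n_j<\delta r$ contribute at most $\delta rn=\delta L$ to this sum. Every other cluster has at least $(1-\delta)n_j^2$ ordered pairs at distance $2$. The total cost is therefore at least
$$2(1-\delta)\Big(\frac1\beta-\delta\Big)L\ge\Big(\frac2\beta-4\delta\Big)L.$$
This is at least $(2-\varepsilon)L/\beta$ as soon as $\delta\le\varepsilon/(4\beta)$.

**Parameters.** For the first assertion, choose $\ell$ as in (6). We have seen that $\delta=o(1)$ and $\mathrm{poly}(n)=2^{o(m)}$. The dimension is
$$D=O(\ell/\rho)\le\log n\cdot(\log\log n)^{O(1)}.$$

For the second assertion, choose $\ell=\lceil N^{5/6}\log N\rceil$. Then $\rho^6N\ge(\log N)^6$, so again $\delta=o(1)$. Since $\log n\ge\ell$, the dimension $D=O(N)$ is at most $(\log n)^{6/5}$ for large $N$. Finally, $\log n=O(N^{5/6}\log^2N)$. For $\tau<1/5$, this gives $(\log n)^{1+\tau}=o(m)$, so a running time of $n^{O((\log n)^\tau)}$ contradicts ETH. ∎

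### 4.1 Approximability

We begin with the observation that Theorem 1.1 is optimal, for every $\beta$, on the metrics that it uses.

**Fact 4.1.** *Suppose that all nonzero distances lie in $[1,2]$, and let $\beta\ge1$ be an integer. Any partition into $\beta k$ possibly empty parts whose sizes differ by at most one has cost at most $\frac2\beta\mathsf{OPT}_k$.*

*Proof.* In an optimal $k$-clustering, at most $\mathsf{OPT}_k$ ordered pairs of distinct points share a cluster. Splitting each cluster into $\beta$ parts, independently for each point, keeps a $1/\beta$ fraction of these pairs in expectation. A balanced partition minimizes the number of such pairs among partitions into $\beta k$ parts. Each pair costs at most $2$. ∎

For the rest of this section, $(X,d)$ is an arbitrary metric on $n\ge2$ points. For a nonempty set $C\subseteq X$, let
$$f_C(u)=\sum_{v\in C}d(u,v)\qquad(u\in X).$$
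A finite set $\mathcal F$ of nonnegative functions on $X$ is an *$\alpha$-family* if, for every nonempty $C$, some $f\in\mathcal F$ satisfies
$$f\ge f_C\text{ pointwise}\qquad\text{and}\qquad\sum_{u\in C}f(u)\le\alpha\cdot\mathrm{cost}(C).$$
These functions take the place of candidate centers. The first family below uses the standard comparison between a cluster and a star [GH98, BCR01]. The second uses importance sampling, as in coreset constructions [FL11].

**Lemma 4.2.** *For $\varepsilon\in(0,1)$, one can construct a $(2+\varepsilon)$-family in time $\mathrm{poly}(n,1/\varepsilon)$, and a $(1+\varepsilon)$-family in time $n^{O(\varepsilon^{-2}\log n)}$.*

*Proof.* Let
$$\Lambda=\{(1+\varepsilon)^jd(u,v):u,v\in X,\ 0\le j\le\lceil\log_{1+\varepsilon}n\rceil\}.$$
Fix a nonempty $C$, let $s=|C|$, and let $c\in X$ minimize $f_C$. Then $sf_C(c)\le\mathrm{cost}(C)$. The value $f_C(c)$ lies between $\max_{v\in C}d(c,v)$ and $n$ times this maximum. So some $\lambda\in\Lambda$ satisfies
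$$f_C(c)\le\lambda\le(1+\varepsilon)f_C(c).$$

For the first family, take $f(u)=s\,d(u,c)+\lambda$. The triangle inequality gives $f\ge f_C$, and
$$\sum_{u\in C}f(u)=sf_C(c)+s\lambda\le(2+\varepsilon)\,\mathrm{cost}(C).$$
It suffices to list these functions for all $(s,c,\lambda)\in[n]\times X\times\Lambda$.

For the second family, include the functions $d(\cdot,v)$ for $v\in X$, which handle singletons. Now suppose $s\ge2$, so that $\lambda>0$. For $v\in C$, put
$$\pi(v)=\frac12\Big(\frac1s+\frac{d(c,v)}\lambda\Big).$$
These numbers sum to at most $1$. Draw $v\in C$ with probability $\pi(v)$, and draw a blank with the remaining probability. For $u\in X$, set $Y_u=d(u,v)/\pi(v)$, or $Y_u=0$ for a blank. Then $\mathbb EY_u=f_C(u)$. Since $s\,d(u,c)\le f_C(u)+f_C(c)\le2f_C(u)$ and $\lambda\le2f_C(u)$, we have
$$0\le Y_u\le2\big(s\,d(u,c)+\lambda\big)\le8f_C(u).$$

By Hoeffding's inequality and a union bound, some sequence of $O(\varepsilon^{-2}\log n)$ draws gives an average of $Y_u$ within $(1\pm\varepsilon/3)f_C(u)$ for every $u$. Dividing this average by $1-\varepsilon/3$ yields a function between $f_C$ and $(1+\varepsilon)f_C$. That function is determined by $s,c,\lambda$ and the sequence of draws. We list all possibilities. ∎

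A few points will be missed by our rounding. We place them using the following known result.

**Theorem 4.3** (Bartal, Charikar and Raz [BCR01])**.** *There are an absolute integer constant $c_0$ and a polynomial-time algorithm that, given a finite metric and an integer $k$, finds a partition into at most $c_0k$ clusters of cost at most $c_0\mathsf{OPT}_k$.*

**Lemma 4.4.** *Given an $\alpha$-family $\mathcal F$ and positive integers $k\le n$ and $h$, one can find, in randomized time $\mathrm{poly}(n,h,|\mathcal F|)$, a partition into at most $(h+c_0)k$ clusters of expected cost at most*
$$\Big(\frac\alpha h+\frac{3\alpha}{h^2}+c_0e^{-h}\Big)\mathsf{OPT}_k.$$

*Proof.* Solve the linear program
$$\begin{aligned}
\text{minimize}\quad&\sum_{f\in\mathcal F}\sum_{u\in X}f(u)\,x_{uf}\\
\text{subject to}\quad&\sum_fy_f=k,\qquad\sum_fx_{uf}=1&&(u\in X),\\
&0\le x_{uf}\le y_f,\qquad\sum_vd(u,v)\,x_{vf}\le f(u)\,y_f&&(u\in X,\ f\in\mathcal F).
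\end{aligned}$$
Its value is at most $\alpha\mathsf{OPT}_k$. Indeed, for each cluster $C$ of an optimal partition, take the function $f$ promised for $C$, and add $1$ to $y_f$ and to $x_{uf}$ for every $u\in C$. If there are fewer than $k$ clusters, increase any $y_f$ to meet the first constraint.

*Rounding.* Perform $hk$ independent trials. A trial chooses $f$ with probability $y_f/k$, and then *invites* each point $u$ independently with probability $x_{uf}/y_f$. Every invited point independently joins a uniformly random trial among those that invited it. The points that join a given trial form one cluster. The uninvited points are clustered separately, by restricting the partition of Theorem 4.3 to them. There are at most $(h+c_0)k$ clusters in total.

*Uninvited points.* A trial invites a given point with probability exactly $1/k$. A point is therefore uninvited with probability at most $e^{-h}$. The clusters of uninvited points have expected total cost at most $c_0e^{-h}\mathsf{OPT}_k$.

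*Invited points.* The set invited by one trial has expected cost
$$\sum_{f:\,y_f>0}\frac{y_f}k\sum_{u\ne v}d(u,v)\frac{x_{uf}x_{vf}}{y_f^2}\le\frac1k\sum_{f,u}f(u)\,x_{uf}\le\frac{\alpha\mathsf{OPT}_k}k.\tag{7}$$
Condition on this trial inviting two distinct points $u$ and $v$. Let $W_u$ and $W_v$ count their invitations from the other trials. Each has the distribution of $W\sim\mathrm{Bin}(hk-1,1/k)$. By Cauchy–Schwarz, both points join this trial with probability
$$\mathbb E\frac1{(W_u+1)(W_v+1)}\le\mathbb E\frac1{(W+1)^2}.$$
For every integer $j\ge1$, shifting the index in the binomial sum gives
$$\mathbb E\frac1{(W+1)\cdots(W+j)}\le\frac{k^j}{hk(hk+1)\cdots(hk+j-1)}\le h^{-j}.$$
It follows that
$$\mathbb E\frac1{(W+1)^2}\le\mathbb E\Big[\frac1{(W+1)(W+2)}+\frac3{(W+1)(W+2)(W+3)}\Big]\le\frac1{h^2}+\frac3{h^3}.$$
Multiplying (7) by this bound and summing over the $hk$ trials gives $(\alpha/h+3\alpha/h^2)\mathsf{OPT}_k$, as required. ∎

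*Proof of Theorem 1.3.* If $\beta k\ge n$, return singleton clusters. Otherwise, take $\beta_0=2c_0$ and apply Lemma 4.4 with $h=\beta-c_0$. For $\alpha\le3$, its cost bound is at most
$$\frac{\alpha+O(1/\beta)}\beta\,\mathsf{OPT}_k.$$
For the first assertion, use the $(2+1/\beta)$-family of Lemma 4.2, which is constructed in polynomial time because $\beta<n$. For the second, use the $(1+\varepsilon)$-family. ∎
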